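\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Adv}{\mathrm{Adv}}

\title{Sampling Cosets of Pauli Operators for Direct Fidelity Estimation\\ at the Optimal Total Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct fidelity estimation compares an experimental $n$-qubit state with a pure target by sampling and evaluating Pauli coefficients of the target. In general it consumes of order $d=2^n$ copies, while Clifford classical shadows use few copies but of order $d$ coefficients. We show that grouping Pauli operators lowers the total cost to order $\sqrt d$, and that this is optimal. Our protocol samples groups from an explicit partition into commuting cosets. For every pure target, it reaches error $\epsilon$ with $\Ord(\sqrt d/\epsilon^2)$ copies and coefficients, classical time nearly linear in this number, and $\Ord(1/\epsilon^2)$ measurement settings. Each setting needs only single-qubit gates and one fan-out gate. Conversely, every protocol that learns about the target by sampling and evaluating its Pauli coefficients has total cost at least $\sqrt d/\mathrm{poly}(n)$. This holds even with collective measurements and with coefficients chosen in response to measurement outcomes. When they are not chosen in that way, we determine the whole trade-off: the optimal product of the numbers of copies and coefficients is $d$, up to a factor $\Ord(n)$.
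\end{abstract}

\section{Introduction}\label{sec:intro}

As quantum devices grow, checking that they prepare the intended states becomes a costly task in its own right. The usual figure of merit is the fidelity with a pure target. It can be obtained from quantum state tomography~\cite{james}, but for $n$ qubits this means reconstructing a matrix of size $d=2^n$ in order to extract one number. Methods aimed at the fidelity alone are cheaper. Their cost has two parts: the copies of the experimental state that are measured, and the classical work done on the description of the target.

The two standard methods lie at opposite ends. Direct fidelity estimation (DFE) selects a few Pauli operators by importance sampling and measures each of them many times~\cite{flammia,dasilva}. It needs a constant number of Pauli coefficients of the target and $\Ord(d)$ copies, which is optimal for two-outcome Pauli measurements~\cite{fawzi}. Classical shadows with Clifford measurements need a constant number of copies~\cite{hkp}. However, each outcome must be processed by computing an overlap with a stabilizer state, which is a sum of $d$ Pauli coefficients. Leone, Oliviero and Hamma analyzed both costs and found that, for generic targets, shadows do not improve on DFE in total~\cite{leone}.

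Barber\`a-Rodr\'iguez, Navarro and Zambrano proposed sampling groups of commuting Pauli operators instead of single operators~\cite{bnz}. They proved that the $\Ord(d)$ bound on the copies is preserved and observed savings of about one third on eight qubits, after a preprocessing step that sorts all $d^2$ coefficients. Later work extended the idea to channels~\cite{strauss} and optimized the resource bounds of DFE~\cite{barel}. Acharya et al.\ showed that $o(d^{0.9675})$ copies suffice with local Pauli bases, using an estimator that again sums $d$ coefficients per copy~\cite{acharya}. Park et al.\ used a fan-out gate to remove the part of the cost that comes from the phases of the target~\cite{park}. These results leave open how much grouping can save when both parts of the cost are counted, and whether some other strategy could save more.

In this work, we answer both questions for the access to the target that DFE assumes, namely sampling and evaluating its Pauli coefficients. We construct partitions of the Pauli operators into commuting groups of size about $T$, for any power of two $T\le d$. They require no preprocessing, and sampling from them estimates the fidelity with $\Ord(T)$ coefficients and $\Ord(d/T)$ copies. Taking $T\approx\sqrt d$ gives a quadratic improvement in the total cost, and at this point one fan-out gate per copy is enough. We then prove that no protocol has total cost below $\sqrt d/\mathrm{poly}(n)$. The lower bound allows quantum memory, collective measurements and full adaptivity, and it is the main technical result.

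The scale $\sqrt d$ is known from other settings. It is the number of copies needed to estimate the overlap of two unknown states held by distant parties~\cite{anshu}. That bound does not imply ours, because an accurate Pauli coefficient cannot be obtained from so few copies of the target. Vairogs and Yan reach cost $\Ord(\sqrt d)$ by quantum amplitude estimation, which needs coherent access to a state-preparation circuit~\cite{vairogs}. Efficient certification with single-qubit measurements is possible given amplitudes of the target~\cite{hps,gho}, a different kind of access from the one studied here.

Section~\ref{sec:prelim} reviews DFE and Pauli grouping and fixes the cost model. Section~\ref{sec:method} presents the protocol and bounds its variance and cost. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. The appendices contain the circuits and the proof of the general lower bound.

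\section{Preliminaries}\label{sec:prelim}

\subsection{Direct fidelity estimation}

Let $\rho$ be the pure target and $\sigma$ the experimental state, which may be mixed. We label the Hermitian Pauli strings $P_u$ by vectors $u\in\F_2^{2n}$, so that $P_uP_v$ equals $P_{u+v}$ up to a phase. The symplectic form $[u,v]\in\F_2$ vanishes exactly when $P_u$ and $P_v$ commute, and $|u|$ denotes the number of qubits on which $P_u$ acts nontrivially. With $\rho_u=\Tr(\rho P_u)$ and $\sigma_u=\Tr(\sigma P_u)$, we have
\begin{equation}\label{eq:fid}
F=\Tr(\rho\sigma)=\frac1d\sum_u\rho_u\sigma_u,\qquad \sum_u\rho_u^2=d,\qquad \sum_u\sigma_u^2\le d .
\end{equation}
DFE draws $u$ with probability $\rho_u^2/d$ and estimates $\sigma_u/\rho_u$ by measuring $P_u$. This ratio has mean $F$ and variance at most one, so $\Ord(1/\epsilon^2)$ draws suffice for error $\epsilon$. For a generic target, $|\rho_u|$ is of order $d^{-1/2}$, and each draw takes of order $d$ copies.

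\subsection{Grouping Pauli operators}

A \emph{group} is a set $G$ of labels whose Pauli operators commute pairwise; it need not be closed under addition. All its members can be measured on one copy. If they commute qubit by qubit (QWC), local Pauli measurements suffice. Under full commutativity (FC), entangling Clifford gates may be needed. For a partition of the labels into groups, define
\begin{equation}
A_G=\frac1d\sum_{u\in G}\rho_uP_u,\qquad w(G)=\frac1d\sum_{u\in G}\rho_u^2 ,
\end{equation}
so that $\sum_GA_G=\rho$ and $\sum_Gw(G)=1$. The protocol of Ref.~\cite{bnz} builds the partition by sorted insertion~\cite{crawford}, draws $G$ with probability $w(G)$, and estimates $\Tr(\sigma A_G)/w(G)$.

\subsection{Access to the target}

We count the classical work on the target by calls to the two operations that DFE uses:
\begin{itemize}
\item \textsc{Sample} returns a label $u$ with probability $\rho_u^2/d$.
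\item \textsc{Query}$(u)$ returns $\rho_u$ to $\beta$ bits, that is, $2^{-\beta}\lfloor2^\beta\rho_u\rfloor$.
\end{itemize}
Both are efficient for matrix product states, for example~\cite{lami}. A \emph{protocol} is any quantum algorithm that receives $m$ copies of $\sigma$, makes at most $q$ classical calls to these operations, and has no other information about $\rho$. Its \emph{total cost} is $m+q$.

A protocol is \emph{non-interactive} if its calls do not depend on measurement outcomes. The calls may still depend on the answers to earlier calls, and the measurement may depend on all the answers. DFE and grouped DFE are non-interactive. So are classical shadows, since the coefficients that they need are determined by the measurement basis.

\section{Method}\label{sec:method}

Fix $T=2^t$ with $0\le t\le n$, and let $V\subset\F_2^{2n}$ be a $t$-dimensional subspace on which the symplectic form vanishes. For each label $u$, define
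\begin{equation}
V_u=\{v\in V:[u,v]=0\},\qquad G(u)=u+V_u .
\end{equation}
The subspace $V_u$ has size $T$ or $T/2$ and depends only on the coset $u+V$. Hence the sets $G(u)$ partition the labels. Since $[u+v,u+v']=[u,v+v']$ for $v,v'\in V$, two labels lie in the same set precisely when their sum is in $V$ and their Pauli operators commute. In particular, each $G(u)$ is a group.

For this partition, the purity of the target determines the sum of the squares $A_G^2$. Expand
\[
\rho=\rho^2=\frac1{d^2}\sum_{u,u'}\rho_u\rho_{u'}P_uP_{u'}
\]
and keep the components along $\{P_v:v\in V\}$. On the right, these come from the pairs with $u+u'\in V$. Anticommuting pairs cancel, and the remaining pairs are exactly those within a common group. Therefore
\begin{equation}\label{eq:purity}
\sum_GA_G^2=\frac1d\sum_{v\in V}\rho_vP_v .
\end{equation}

To select a group, we toss a fair coin, take $u$ either from \textsc{Sample} or uniformly at random, and set $G=G(u)$. The resulting distribution is
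\begin{equation}\label{eq:pi}
\pi(G)=\frac{w(G)}2+\frac{|G|}{2d^2}\ \ge\ \max\Big\{\frac{w(G)}2,\ \frac{T}{4d^2}\Big\}.
\end{equation}
This is the distribution of Ref.~\cite{bnz} with a uniform component added, a device known as defensive importance sampling~\cite{hesterberg}. We query the coefficients in $G$ and measure its operators on a copy of $\sigma$. From the outcomes $c_u=\pm1$ we form
\begin{equation}\label{eq:X}
X=\frac1{d\,\pi(G)}\sum_{u\in G}\rho_uc_u .
\end{equation}
Since $\E[X\mid G]=\Tr(\sigma A_G)/\pi(G)$, the estimator is unbiased for every $V$.

The two bounds in Eq.~\eqref{eq:pi} control the two sources of variance. The first, with the Cauchy--Schwarz inequality as in Ref.~\cite{bnz}, controls the choice of group:
\begin{equation}\label{eq:between}
\E\big[\E[X\mid G]^2\big]=\sum_G\frac{\Tr(\sigma A_G)^2}{\pi(G)}\le\sum_G\frac{w(G)}{\pi(G)}\cdot\frac1d\sum_{u\in G}\sigma_u^2\le2 .
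\end{equation}
The second, with Eq.~\eqref{eq:purity}, controls the shot noise:
\begin{equation}\label{eq:shot}
\E[X^2]=\sum_G\frac{\Tr(\sigma A_G^2)}{\pi(G)}\le\frac{4d}{T}\sum_{v\in V}\rho_v\sigma_v .
\end{equation}
It remains to choose $V$ so that the last sum is small on average. We consider two ensembles.

In the \emph{global ensemble}, $V$ is uniformly random among all admissible subspaces. By symmetry, it contains each $v\ne0$ with probability $(T-1)/(d^2-1)$. Equation~\eqref{eq:fid} then gives
\begin{equation}\label{eq:global}
\E_V\sum_{v\in V}\rho_v\sigma_v=1+\frac{T-1}{d^2-1}\,(dF-1)\le1+\frac Td .
\end{equation}

In the \emph{local ensemble}, we choose one of $X,Y,Z$ uniformly for each qubit. The $d$ Pauli strings that are diagonal in this product basis form a subspace, and $V$ is a uniformly random $t$-dimensional subspace of it. Now $v\neq0$ lies in $V$ with probability $3^{-|v|}(T-1)/(d-1)$. The single-qubit map $\mathcal D(B)=(B+\Tr(B)I)/3$ fixes $I$ and divides $X,Y,Z$ by three. Writing $\sigma^S$ for the reduced state on a set $S$ of qubits, we obtain
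\begin{equation}
\sum_v3^{-|v|}\rho_v\sigma_v=d\,\Tr\big(\rho\,\mathcal D^{\otimes n}(\sigma)\big)=\frac d{3^n}\sum_{S}\Tr\big(\rho\,(\sigma^S\otimes I)\big)\le\Big(\frac43\Big)^n ,
\end{equation}
because each of the $2^n$ traces is at most one. As $(T-1)/(d-1)\le T/d$, it follows that
\begin{equation}\label{eq:local}
\E_V\sum_{v\in V}\rho_v\sigma_v\le1+\frac Td\Big(\frac43\Big)^n .
\end{equation}

Set $\Lambda=1$ for the global ensemble and $\Lambda=(4/3)^n$ for the local one. Equations~\eqref{eq:shot}, \eqref{eq:global} and~\eqref{eq:local} give $\E[X^2]\le4(d/T+\Lambda)$. One \emph{round} of the protocol draws $V$ and $G$, measures $G$ on
\begin{equation}
M=\lceil4(d/T+\Lambda)\rceil
\end{equation}
copies, and returns the average $Y$ of the values of $X$. By the law of total variance and Eq.~\eqref{eq:between},
\begin{equation}
\E[Y]=F,\qquad \operatorname{Var}(Y)\le2+\frac{4(d/T+\Lambda)}M\le3 .
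\end{equation}
By Chebyshev's inequality, the mean of $\lceil48/\epsilon^2\rceil$ independent rounds is within $\epsilon/2$ of $F$ with probability at least $3/4$. The median of $\Ord(\log(1/\delta))$ such means has this accuracy with probability at least $1-\delta$.

Appendix~\ref{app:impl} shows that rounding the coefficients adds an error of at most $\epsilon/2$. It also shows that all $M$ values of $X$ follow from one fast Walsh--Hadamard transform, and that a group from the local ensemble is measured with one fan-out gate, that is, a set of CNOT gates with a common control. This proves the following.

\begin{theorem}\label{thm:upper}
Let $T\le d$ be a power of two, $0<\epsilon,\delta\le1/2$, and $\beta\ge2n+\log_2(12/\epsilon)$. For every pure $\rho$ and every $\sigma$, the protocol estimates $F$ within $\epsilon$ with probability at least $1-\delta$. It is non-interactive and uses
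\begin{equation}
\ell=\Ord\Big(\frac{\log(1/\delta)}{\epsilon^2}\Big)\ \text{settings},\qquad q=\Ord(\ell\,T),\qquad m=\Ord\big(\ell\,(d/T+\Lambda)\big),
\end{equation}
and additional classical time $(m+q)\,\mathrm{poly}(n,\beta)$. In particular, the local ensemble with $T=2^{\lceil n/2\rceil}$ has total cost $\Ord(\ell\sqrt d)$ and uses only single-qubit Clifford gates and at most one fan-out gate per copy.
\end{theorem}

The last statement uses $4/3<\sqrt2$. At $T=d$, the global ensemble matches the copy count of Clifford shadows while reusing each setting for $\Ord(1)$ copies. For smaller $T$, each setting is reused of order $d/T$ times. Reusing uniformly random Clifford circuits does not reduce the variance in general~\cite{helsen}; here it does because the group is drawn with the weights of the target.

\section{Lower bounds}\label{sec:lower}

Let $n\ge6$, and call a protocol \emph{valid} if it estimates $F$ within $1/5$ with probability at least $2/3$, for every pure $\rho$ and every $\sigma$. We consider two experiments in which the target is a Haar-random state $\psi$. In the first, the experimental state is $\psi$ itself. In the second, it is an independent Haar-random state. The \emph{advantage} $\Adv$ of a protocol that accepts or rejects is the absolute difference between its acceptance probabilities in the two experiments.

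In the second experiment, $F\ge1/4$ has probability at most $4/d$. A valid protocol that accepts when its estimate exceeds $1/2$ therefore has
\begin{equation}\label{eq:adv}
\Adv\ge\frac13-\frac4d\ge\frac14 .
\end{equation}
The next two theorems use only this inequality, so they also apply to certification of the target.

We begin with non-interactive protocols. Fix the private randomness used to choose the calls. The list $\tau$ of answers takes at most $2^B$ values, where $B=q\max\{2n,\beta+2\}$. Given $\tau$, the protocol accepts according to an operator $0\le E_\tau\le I$ on the $m$ copies. The function $f_\tau(\phi)=\langle\phi|^{\otimes m}E_\tau|\phi\rangle^{\otimes m}$ is $\sqrt m$-Lipschitz on the unit sphere, because the trace distance between the $m$-fold tensor powers of $\phi$ and $\phi'$ is
\[
\sqrt{1-|\langle\phi|\phi'\rangle|^{2m}}\le\sqrt m\,\|\phi-\phi'\| .
\]
L\'evy's lemma~\cite{ledoux} gives $\Pr[|f_\tau-\E f_\tau|>\lambda]\le2e^{-c_0d\lambda^2/m}$ for an absolute constant $c_0>0$. The two experiments accept with probabilities $f_\tau(\psi)$ and $\E f_\tau$, respectively, so a union bound yields
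\begin{equation}
\Adv\le\E_\psi\max_\tau|f_\tau(\psi)-\E f_\tau|=\Ord\big(\sqrt{mB/d}\big).
\end{equation}

\begin{theorem}\label{thm:nonint}
Every valid non-interactive protocol satisfies $mq=\Omega\big(d/(n+\beta)\big)$, even if it uses collective measurements.
\end{theorem}

Thus, for $\beta=\Ord(n)$, the global ensemble is optimal among these protocols for every $T$, up to a factor $\Ord(n)$.

This argument fails for protocols that measure first and then decide what to ask. It uses only the length of the answers, so it applies equally to an oracle that returns overlaps of $\rho$ with stabilizer states. With that oracle, Clifford shadows succeed with $\Ord(1)$ copies and $\Ord(1)$ calls made after the measurement. A general lower bound must therefore use the structure of Pauli coefficients.

\begin{theorem}\label{thm:int}
There is an absolute constant $c>0$ such that every valid protocol satisfies
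\begin{equation}
mq\ \ge\ \frac{c\,d}{n^2}\qquad\text{or}\qquad q\ \ge\ \frac{c\sqrt d}{n^3(n+\beta)} .
\end{equation}
The protocol may store all copies, apply arbitrary joint operations to them, and interleave these with its calls.
\end{theorem}

The proof is in App.~\ref{app:lower}. We continuously replace the table of Pauli coefficients by independent Gaussian variables, after which the two experiments coincide. The acceptance probability changes for two reasons. First, the coefficients of a pure state are not independent, but this cannot be detected with far fewer than $\sqrt d$ adaptive queries. Second, they are correlated with the copies. To control this effect in the presence of quantum memory, we express it through small rotations of the copies and then transfer these rotations to the target, where they barely affect which coefficients are queried.

\begin{corollary}
For $2n+6\le\beta=\Ord(n)$, the least total cost of a valid protocol lies between $\Omega(\sqrt d/n^4)$ and $\Ord(\sqrt d)$.
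\end{corollary}

Finally, the fan-out gate in Theorem~\ref{thm:upper} cannot simply be dropped, since QWC groups do not reach this cost. To see this, let $|a\rangle$ and $|b\rangle$ be the $n$-fold tensor powers of the two eigenvectors of $X+Y+Z$. Let $\rho_\pm$ project onto $(|a\rangle\pm|b\rangle)/\sqrt2$, and put $\sigma_\pm=\rho_\pm/2+I/(2d)$. The fidelities of $\sigma_\pm$ with $\rho_+$ differ by $1/2$. For any product $|e\rangle$ of single-qubit Pauli eigenstates,
\begin{equation}
|\langle e|\sigma_+-\sigma_-|e\rangle|\le|\langle e|a\rangle\langle b|e\rangle|=6^{-n/2},\qquad\langle e|\sigma_-|e\rangle\ge\frac1{2d}.
\end{equation}
The $\chi^2$ divergence of the outcome distributions, and hence their relative entropy, is at most $2d^2\,6^{-n}=2(2/3)^n$ in every local Pauli basis. By the chain rule and Pinsker's inequality, $\Omega((3/2)^n)$ copies are needed, which exceeds $d^{0.58}$ for large $n$. Table~\ref{tab} compares the resulting costs.

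\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Protocol & Copies & Calls & Measurement\\
\midrule
DFE~\cite{flammia,dasilva} & $d$ & $1$ & local Pauli\\
Sorted-insertion DFE~\cite{bnz} & $d$ & $d^2$ & QWC or FC\\
Pauli shadows~\cite{acharya} & $d^{0.9675}$ & $d$ per copy & local Pauli\\
Clifford shadows~\cite{hkp} & $1$ & $d$ & Clifford\\
This work, global ensemble & $d/T$ & $T$ & Clifford\\
This work, local ensemble & $\sqrt d$ & $\sqrt d$ & local Clifford and one fan-out\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees at constant error and confidence, omitting constant factors. The shadow estimators are evaluated from the Pauli coefficients of the target.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

We have determined, up to factors polynomial in $n$, how much Pauli grouping can save in direct fidelity estimation. Sampling commuting cosets reduces the worst-case total cost from order $d$ to order $\sqrt d$. It needs no preprocessing, a number of settings independent of $d$, and one fan-out gate per copy. No protocol with the same access to the target does substantially better, whatever quantum resources it has. Applied to Choi states, with the help of $n$ ancillas, the protocol also lowers the cost of estimating the entanglement fidelity with an $n$-qubit unitary from order $d^2$ to order $d$.

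The lower bounds concern constant error and access through Pauli coefficients. They do not exclude faster methods for special targets, such as stabilizer states, or for targets with a more informative description. For interactive protocols, we proved the product bound $mq\ge d/\mathrm{poly}(n)$ only when $q\le\sqrt d/\mathrm{poly}(n)$. This settles the total cost, but the rest of the interactive trade-off remains open. It would also be useful to find the optimal dependence on $\epsilon$ and to study the effect of noise in the fan-out gate.

\appendix

\section{Circuits and post-processing}\label{app:impl}

One round of the protocol consists of the following steps.
\begin{enumerate}
\item Draw $V$ from the chosen ensemble. Draw $u$ from \textsc{Sample} or uniformly, each with probability $1/2$.
\item Find a basis $v_1,\dots,v_k$ of $V_u$. Query all coefficients in $G=u+V_u$ and compute $\pi(G)$.
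\item For $\lambda\in\F_2^k$, put $u(\lambda)=u+\sum_i\lambda_iv_i$ and find the sign $\eta(\lambda)$ in $P_{u(\lambda)}=\eta(\lambda)P_u\prod_iP_{v_i}^{\lambda_i}$. Use a fast Walsh--Hadamard transform to tabulate
\[
g(y)=\sum_\lambda\eta(\lambda)\,\rho_{u(\lambda)}\,(-1)^{\lambda\cdot y},\qquad y\in\F_2^k .
\]
\item On each of $M$ copies, measure $P_u,P_{v_1},\dots,P_{v_k}$. If the outcomes are $c,(-1)^{y_1},\dots,(-1)^{y_k}$, record $X=c\,g(y)/(d\,\pi(G))$. Return the average.
\end{enumerate}
The value recorded in step 4 is the one in Eq.~\eqref{eq:X}. The round makes at most $T+1$ calls and takes classical time $(T+M)\,\mathrm{poly}(n,\beta)$. A Clifford circuit for step 4 can be found in time $\mathrm{poly}(n)$~\cite{ag}.

For the local ensemble, apply single-qubit Clifford gates that turn the operators in $V$ into strings $\pm Z^w$. Then $P_u$ becomes $X^aZ^z$ up to a phase, and the strings in $V_u$ satisfy $a\cdot w=0$. If $a=0$, measure $Z$ on every qubit. Otherwise, choose $j$ with $a_j=1$ and apply a CNOT from $j$ to every other qubit $i$ with $a_i=1$. This maps $X^a$ to $X_j$ and maps $Z^w$ to a $Z$ string whose exponent on qubit $j$ is $a\cdot w$. Thus the operators in $V_u$ now act trivially on qubit $j$, while $P_u$ acts on it as $X$ or $Y$. Measuring that operator on qubit $j$ and $Z$ elsewhere gives all the outcomes. Circuits of this form are also used in Refs.~\cite{park,chang}.

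To account for rounding, note that both the exact and the computed values of $\pi(G)$ are at least $|G|/(2d^2)$, so $|X|\le2d$. Rounding changes the sum in Eq.~\eqref{eq:X} by at most $|G|2^{-\beta}$ and changes $\pi(G)$ by at most $|G|2^{-\beta}/d$. Hence it changes $X$ by at most $(2d+4d^2)2^{-\beta}\le\epsilon/2$. The same bound holds for means and medians of such values.

\section{Lower bound for interactive protocols}\label{app:lower}

In this appendix, $P$ and $Q$ range over the $d^2-1$ non-identity Pauli strings. The unit vector $\psi$ is Haar-random, $\psi_P=\langle\psi|P|\psi\rangle$, and $\Psi=\psi^{\otimes m}$. All implied constants are absolute. We may assume $m,q\ge1$, since otherwise the advantage is zero. Theorem~\ref{thm:int} will follow from the next statement.

\begin{proposition}\label{prop}
A protocol that uses $m\le d$ copies and makes $q\le d$ calls, all to \textsc{Query}, has
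\begin{equation}
\Adv=\Ord\Big(\sqrt{\frac{nmq}d}+\frac{n^2(n+\beta)\,q}{\sqrt d}\Big).
\end{equation}
\end{proposition}

The use of Gaussian interpolation together with a bound on second derivatives of a query algorithm is modelled on lower bounds for the Forrelation problem~\cite{raztal,tal,bansal}. Integration by parts over the Haar measure is standard in Stein's method~\cite{chatterjee}. We prove the forms of both that we need.

\subsection{Haar-random states}

The variable $(1+\psi_P)/2$ has the $\mathrm{Beta}(d/2,d/2)$ distribution. Thus $\psi_P$ has a symmetric density bounded by $\sqrt d$, and
\[
\E\,\psi_P^{2k}=\frac{(2k-1)!!}{(d+1)(d+3)\cdots(d+2k-1)} .
\]
Comparison with Gaussian moments gives
\begin{equation}\label{eq:tail}
\Pr[|\psi_P|>\lambda]\le2e^{-d\lambda^2/2},\qquad\E\max_P\psi_P^2=\Ord(n/d).
\end{equation}
Call $\psi$ \emph{typical} if $\max_P|\psi_P|\le\kappa:=\sqrt{20n/d}$. By a union bound, this fails with probability at most $2d^{-12}$.

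For a smooth function $f$ on pure states, let $D_Pf(\psi)$ be the derivative of $f(e^{\theta P}\psi/\|e^{\theta P}\psi\|)$ with respect to the real parameter $\theta$ at zero. Then
\begin{equation}\label{eq:ibp}
\E[D_Pf]=2d\,\E[\psi_Pf].
\end{equation}
Indeed, write $\psi=z/\|z\|$, where $z$ has density proportional to $e^{-\|z\|^2}$, and extend $f$ to be scale invariant. Since $\det e^{\theta P}=1$, a change of variables gives
\[
\E f(e^{\theta P}z)=\E\big[f(z)\,e^{\|z\|^2-\|e^{-\theta P}z\|^2}\big].
\]
The derivative of the right side at zero is $2\,\E[\|z\|^2\psi_Pf]$. The norm $\|z\|$ is independent of $\psi$ and $\E\|z\|^2=d$, which proves Eq.~\eqref{eq:ibp}.

The derivative of $\psi$ along this flow is $(P-\psi_P)\psi$. Consequently,
\begin{align}
D_P\psi_Q&=2(\delta_{PQ}+C_{PQ}),& C_{PQ}&=\operatorname{Re}\langle\psi|PQ|\psi\rangle-\delta_{PQ}-\psi_P\psi_Q,\label{eq:C}\\
D_P|\Psi\rangle\langle\Psi|&=K_P|\Psi\rangle\langle\Psi|+|\Psi\rangle\langle\Psi|K_P,& K_P&=S_P-m\psi_PI,\label{eq:K}
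\end{align}
where $S_P=\sum_{i=1}^mP^{(i)}$ is the sum of $P$ over the copies. The matrix $C$ is symmetric, and its entries are at most $2\max_P|\psi_P|$ in absolute value.

\subsection{Removing the sampling operation}

We first deduce Theorem~\ref{thm:int} from Proposition~\ref{prop}. Suppose that a valid protocol violates both inequalities of the theorem. For small $c$, this forces $d$ to be large, $m\le d$, and $4001\,nq\le d$.

Increase the precision to $\beta'=\max\{\beta,4n\}$, from which the original answers can be recovered. Simulate each call to \textsc{Sample} as follows. With probability $1/d$, return the identity. Otherwise, repeatedly choose a uniform $P$, query its rounded coefficient $\tilde\psi_P$, and return $P$ with probability $\min\{1,\tilde\psi_P^2/\kappa^2\}$.

For typical $\psi$, we have $|\min\{\kappa^2,\tilde\psi_P^2\}-\psi_P^2|\le2d^{-4}$, while $\sum_P\psi_P^2=d-1$. Each simulated sample therefore has total variation error $\Ord(d^{-3})$, and each trial succeeds with probability at least $1/(40n)$. Stop the protocol after $4000\,nq$ trials in total. By Markov's inequality, this affects it with probability at most $1/100$.

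By Eq.~\eqref{eq:adv}, the new protocol has advantage at least $1/5$. It makes at most $4001\,nq$ calls, all to \textsc{Query}. Proposition~\ref{prop} bounds its advantage by
\[
\Ord\Big(n\sqrt{mq/d}+n^3(n+\beta)\,q/\sqrt d\Big)=\Ord(\sqrt c),
\]
a contradiction for small $c$. The rest of the appendix proves the proposition.

\subsection{Interpolation}

We may assume that the protocol queries exactly $q$ distinct non-identity operators. We let it run on any real table $x=(x_P)$ by answering the query $P$ with $x_P/\sqrt d$, rounded down to $\beta$ bits and clipped to $[-1,1]$. The true table is $x(\psi)=(\sqrt d\,\psi_P)_P$.

For a sequence $p=(P_1,\dots,P_t)$ of distinct operators, let $M_p(x)\ge0$ be the measurement operator on the $m$ copies for the event that the first $t$ queries are $p$. It depends only on $x_{P_1},\dots,x_{P_{t-1}}$, and
\begin{equation}\label{eq:tree}
M_\emptyset=I,\qquad\sum_{P\notin p}M_{(p,P)}(x)=M_p(x)\quad(t<q).
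\end{equation}
For $p$ of length $q$, let $E_p(x)$ be the operator for the event that the queries are $p$ and the protocol accepts. It satisfies $0\le E_p\le M_p$ and depends only on the coordinates in $p$. This description covers arbitrary quantum operations between the queries.

Let $\xi=(\xi_P)$ be independent standard Gaussian variables. For $0<s\le1$, define the smooth function
\[
\bar E_s(y)=\E_\xi\sum_{|p|=q}E_p(y+s\xi).
\]
Differentiating the Gaussian density gives
\begin{equation}\label{eq:der}
\partial_P\bar E_s=\frac1s\,\E_\xi\sum_{p\ni P}\xi_PE_p,\qquad
\partial_P\partial_Q\bar E_s=\frac1{s^2}\,\E_\xi\sum_{p\ni P,Q}(\xi_P\xi_Q-\delta_{PQ})E_p ,
\end{equation}
where $E_p$ is evaluated at $y+s\xi$. A \emph{noisy run centred at $y$} is a run on the table $y+s\xi$ with a fixed input state. In such a run, write $\xi_t=\xi_{P_t}$. Since $P_t$ has not been queried before, $\xi_t$ is a standard Gaussian independent of $P_1,\dots,P_t$ and $\xi_1,\dots,\xi_{t-1}$.

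For $0\le r<1$, put $s=\sqrt{1-r^2}$ and $y=r\,x(\psi)$, and define
\begin{equation}
H_j(r)=\E_\psi\Tr\big(\bar E_s(y)\,\tau_j\big),\qquad\tau_1=|\Psi\rangle\langle\Psi|,\qquad\tau_2=\E_\phi|\phi\rangle\langle\phi|^{\otimes m},
\end{equation}
with $\phi$ Haar-random. These are the acceptance probabilities of the two experiments with a noisy table. At $r=0$ the table is independent of $\psi$, so $H_1(0)=H_2(0)$.

Since $\partial_s\bar E_s=s\sum_P\partial_P^2\bar E_s$, we have
\begin{equation}
H_j'(r)=\sum_P\E_\psi\Big[\sqrt d\,\psi_P\Tr(\partial_P\bar E_s\,\tau_j)-r\Tr(\partial_P^2\bar E_s\,\tau_j)\Big].
\end{equation}
Apply Eq.~\eqref{eq:ibp} to the first term, using Eqs.~\eqref{eq:C} and~\eqref{eq:K}. The contribution of $\delta_{PQ}$ cancels the second term, and we are left with
\begin{equation}\label{eq:Hprime}
H_1'(r)=r\,\E_\psi U_1+\frac1{\sqrt d}\operatorname{Re}\E_\psi R,\qquad H_2'(r)=r\,\E_\psi U_2,
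\end{equation}
where
\begin{equation}
U_j=\sum_{P,Q}C_{PQ}\Tr\big(\partial_P\partial_Q\bar E_s(y)\,\tau_j\big),\qquad R=\sum_P\langle\Psi|\,\partial_P\bar E_s(y)\,K_P|\Psi\rangle .
\end{equation}

\subsection{Correlations among the coefficients}

\begin{lemma}\label{lem:U}
For $j=1,2$, we have $\E_\psi|U_j|=\Ord\big(nq/(s^2\sqrt d)\big)$.
\end{lemma}

\begin{proof}
Fix $\psi$, let $\mu=\max_{P,Q}|C_{PQ}|$, and consider a noisy run centred at $y$ with input $\tau_j$. By Eq.~\eqref{eq:der}, $U_j=s^{-2}\,\E[\mathbf 1_{\rm accept}Z]$, where
\[
Z=\sum_{t=1}^q\Big(2\,\xi_tW_{t-1}(P_t)+C_{P_tP_t}(\xi_t^2-1)\Big),\qquad W_t(Q)=\sum_{i\le t}C_{P_iQ}\,\xi_i .
\]
For each fixed $Q$, successive conditioning gives $\E\,e^{\lambda W_t(Q)}\le e^{\lambda^2q\mu^2/2}$ for all real $\lambda$. There are fewer than $4^n$ choices of $Q$, so $\E\max_QW_t(Q)^2=\Ord(nq\mu^2)$. The summands of $Z$ are martingale differences, whence $\E Z^2=\Ord(nq^2\mu^2)$. Therefore $|U_j|=\Ord(\sqrt n\,q\mu/s^2)$. Equation~\eqref{eq:tail} gives $\E_\psi\mu=\Ord(\sqrt{n/d})$.
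\end{proof}

\subsection{Correlations with the copies}

Let
\[
N_P(y)=\E_\xi\sum_{p\text{ ending in }P}M_p(y+s\xi),
\]
where $p$ has any length from $1$ to $q$. This is the measurement operator for the event that $P$ is queried in a noisy run centred at $y$. Thus $0\le N_P\le I$ and $\sum_PN_P=qI$.

\begin{lemma}\label{lem:R}
For every $\psi$, we have $|R|^2\le s^{-2}\sum_P\langle\Psi|K_PN_P(y)K_P|\Psi\rangle$.
\end{lemma}

\begin{proof}
For $p$ of length $q$, put $|\Xi_p\rangle=\sum_t\xi_{P_t}K_{P_t}|\Psi\rangle$. By Eq.~\eqref{eq:der}, $sR=\E_\xi\sum_p\langle\Psi|E_p|\Xi_p\rangle$. The Cauchy--Schwarz inequality, with $\sum_pE_p\le I$ and $E_p\le M_p$, gives
\[
s^2|R|^2\le\E_\xi\sum_p\langle\Xi_p|M_p|\Xi_p\rangle=\sum_{i,t}\E_\xi\sum_p\xi_{P_i}\xi_{P_t}\langle\Psi|K_{P_i}M_pK_{P_t}|\Psi\rangle .
\]
In the term indexed by $i,t$, use Eq.~\eqref{eq:tree} to sum over all queries after position $k=\max\{i,t\}$. The remaining operator $M_{(P_1,\dots,P_k)}$ does not depend on $\xi_{P_k}$. Hence the terms with $i\ne t$ vanish, and those with $i=t$ add up to the stated expression.
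\end{proof}

The operator $K_P$ does not commute with $N_P$, so bounding its typical size on $\Psi$ is not enough. The next lemma also uses the fact that the protocol knows $\psi$ only through its queries.

\begin{lemma}\label{lem:key}
$\displaystyle\E_\psi\sum_P\langle\Psi|K_PN_P(y)K_P|\Psi\rangle=\Ord\big(nmq+n^4q^2/s^2\big)$.
\end{lemma}

\begin{proof}
Define $\theta>0$ by
\begin{equation}\label{eq:theta}
\theta^{-2}=320\,nm+640\,n^4q/s^2 .
\end{equation}
We will bound the left side by $\Ord(q\theta^{-2})$.

\emph{Step 1: writing $S_P$ in terms of rotations.} The series $\arcsin z=\sum_{k\ge0}a_kz^{2k+1}$ has $a_k\ge0$ and $\sum_ka_k=\pi/2$. Put
\[
h(\lambda)=\sum_{k=0}^{n-1}a_k\sin^{2k+1}\lambda=\sum_{|l|<2n}\gamma_l\,e^{il\lambda},\qquad\sum_l|\gamma_l|\le\frac\pi2 .
\]
Then $|\lambda-h(\lambda)|\le d^{-2}$ for $|\lambda|\le1/2$, and $|\lambda-h(\lambda)|\le|\lambda|+\pi/2$ for all real $\lambda$. We decompose
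\begin{equation}\label{eq:split}
K_P\Psi=\frac1\theta\sum_l\gamma_l\,e^{il\theta S_P}\Psi+e_P-m\psi_P\Psi,\qquad e_P=\frac1\theta\big(\theta S_P-h(\theta S_P)\big)\Psi .
\end{equation}
Write $\|\Phi\|_P^2=\langle\Phi|N_P(y)|\Phi\rangle$. By the triangle inequality, it suffices to bound $\E_\psi\sum_P\|\cdot\|_P^2$ for each of the three terms.

\emph{Step 2: the last two terms.} Since $\sum_P\|\Psi\|_P^2=q$, the last term contributes at most
\[
m^2q\,\E\max_P\psi_P^2=\Ord(nmq),
\]
where we used $m\le d$.

Measuring $S_P$ on $\Psi$ gives a sum of $m$ independent signs with mean $\psi_P$. Apply Hoeffding's inequality to its deviation from $m\psi_P$, and Eq.~\eqref{eq:tail} to $m\psi_P$ itself, each at level $1/(4\theta)$. Averaged over $\psi$, the probability that the outcome exceeds $1/(2\theta)$ in absolute value is at most
\[
2e^{-1/(32\theta^2m)}+2e^{-d/(32\theta^2m^2)}\le4e^{-10n}\le4d^{-14}.
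\]
Also $\|S_P\|=m$ and $(\theta m+\pi/2)^2\le3d$. Hence $\E\|e_P\|^2\le\theta^{-2}(d^{-4}+12d^{-13})$. As $N_P\le I$, the vectors $e_P$ contribute $\Ord(\theta^{-2})$ in total.

\emph{Step 3: transferring the rotation to the target.} By convexity and $\sum_l|\gamma_l|\le\pi/2$, it remains to show that
\begin{equation}\label{eq:goal}
\sum_P\E_\psi\|e^{i\alpha S_P}\Psi\|_P^2=\Ord(q)\qquad\text{whenever }|\alpha|\le2n\theta .
\end{equation}
We have $e^{i\alpha S_P}\Psi=(e^{i\alpha P}\psi)^{\otimes m}$. For each $P$ separately, unitary invariance of the Haar measure gives
\begin{equation}\label{eq:transfer}
\E_\psi\|e^{i\alpha S_P}\Psi\|_P^2=\E_\psi\langle\Psi|N_P(y')|\Psi\rangle,\qquad y'=r\,x(e^{-i\alpha P}\psi).
\end{equation}
Atypical states contribute at most $2d^{-10}$ to the sum over $P$ of the right side, so fix a typical $\psi$. If $Q$ commutes with $P$, then $y'_Q=y_Q$. Otherwise $e^{i\alpha P}Qe^{-i\alpha P}=Q\cos2\alpha+iPQ\sin2\alpha$, where $iPQ$ is a non-identity Pauli string up to sign. In both cases,
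\[
|y'_Q-y_Q|^2\le\big(4|\alpha|\kappa\sqrt d\big)^2\le1280\,n^3\theta^2 .
\]

Put $\nu=(y'-y)/s$, and compare the noisy runs with input $\Psi$ centred at $y'$ and at $y$. The likelihood ratio of their queries and unrounded table entries is
\[
L=\exp\sum_{t=1}^q\big(\nu_{P_t}\xi_t-\nu_{P_t}^2/2\big),
\]
where $\xi_t$ refers to the run centred at $y$. Successive conditioning and Eq.~\eqref{eq:theta} give
\[
(\E L^n)^{1/n}\le\exp\Big(\frac{nq}2\max_Q\nu_Q^2\Big)\le\exp\big(640\,n^4q\theta^2/s^2\big)\le e .
\]
Let $\omega_P=\langle\Psi|N_P(y)|\Psi\rangle$ be the probability of querying $P$ in the run centred at $y$. By H\"older's inequality, $\langle\Psi|N_P(y')|\Psi\rangle\le e\,\omega_P^{1-1/n}$. A second application gives
\[
\sum_P\omega_P^{1-1/n}\le(d^2)^{1/n}\Big(\sum_P\omega_P\Big)^{1-1/n}\le4q .
\]
Together with Eq.~\eqref{eq:transfer}, this proves Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{Removing the noise}

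Inserting Lemmas~\ref{lem:U}, \ref{lem:R} and~\ref{lem:key} into Eq.~\eqref{eq:Hprime} yields
\begin{equation}
|H_1'(r)|+|H_2'(r)|=\Ord\Big(\frac1s\sqrt{\frac{nmq}d}+\frac{n^2q}{s^2\sqrt d}\Big).
\end{equation}
Let $s_0=2^{-2\beta}d^{-8}$ and $r_0=\sqrt{1-s_0^2}$. Then $\int_0^{r_0}dr/s\le\pi/2$ and $\int_0^{r_0}dr/s^2\le\ln(2/s_0)=\Ord(n+\beta)$. Since $H_1(0)=H_2(0)$, the difference $|H_1(r_0)-H_2(r_0)|$ satisfies the bound in Proposition~\ref{prop}.

It remains to compare the noisy table at $r_0$ with the true one. Before rounding, the noisy answer to $P$ is $r_0\psi_P+s_0\xi_P/\sqrt d$. It differs from $\psi_P$ by at most $2s_0$ in expectation, and thus by more than $\sqrt{s_0}$ with probability at most $2\sqrt{s_0}$. The density of $\psi_P$ is at most $\sqrt d$, so $\psi_P$ lies within $\sqrt{s_0}$ of a multiple of $2^{-\beta}$ with probability at most $2^{\beta+3}\sqrt{s_0d}$. Outside these events the rounded answers agree. A union bound over $P$ shows that the two rounded tables coincide except with probability $10d^{-3/2}$. Therefore
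\[
\Adv\le|H_1(r_0)-H_2(r_0)|+20d^{-3/2},
\]
which proves Proposition~\ref{prop} and hence Theorem~\ref{thm:int}.\qed

\end{document}
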